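\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\defin}[1]{\textbf{#1}}
\renewcommand{\phi}{\varphi}
\renewcommand{\models}{\vDash}
\newcommand{\LEL}{\mathcal{L}_{EL}}
\newcommand{\LDL}{\mathcal{L}_{DL}}
\newcommand{\LDLC}{\mathcal{L}_{DLC}}
\newcommand{\DL}{\mathsf{DL}}
\newcommand{\DLC}{\mathsf{DLC}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\now}{\mathit{now}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\dia}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Axiomatizing Endogenous Epistemic Actions\\ in Their Own Language}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nalls and Bjorndahl introduced \emph{dynamic models}, in which an agent's ability to tell actions apart varies from state to state, and axiomatized their logic after enlarging the language with atoms that describe this ability. We remove the extra atoms. For every finite set of actions with epistemic preconditions, we give a sound and strongly complete axiomatization of the original language, and a sound and complete finitary axiomatization of its extension by common knowledge. We then ask when finitely many axiom schemes suffice for the original language, with modus ponens and necessitation as the only rules. They suffice if the preconditions are Boolean, if there is one agent, or if there is one action. They need not suffice for two agents, two actions and preconditions of modal depth one. For two agents and two actions with arbitrary epistemic preconditions, whether they suffice is undecidable.
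\end{abstract}

\section{Introduction}

\emph{Action Logic} \cite{BMS98,vDvdHK08} describes information change by means of action models, which record the actions that may occur and which of them each agent can tell apart. Nalls and Bjorndahl \cite{NB17} point out that this record behaves like common knowledge, so that it is cumbersome to represent Anne's doubts about what Bob can observe. Their remedy is the \emph{dynamic model}, in which each agent's indistinguishability relation on actions depends on the state. The natural language for these models, $\LDL$, has a knowledge modality for each agent and an update modality for each action.

The completeness theorem of \cite{NB17}, however, concerns a larger language $\LDL^{+}$. This has atoms $\xi_{j,\sigma,\tau}$, saying that agent $j$ cannot tell $\sigma$ from $\tau$, which make it possible to eliminate the update modalities. Nalls and Bjorndahl note that $\LDL^{+}$ is strictly more expressive than $\LDL$, and they leave the resulting gap to further research.\footnote{There is also a journal version \cite{BN21}, whose full text we have not been able to consult. Our comparisons are with \cite{NB17}. We know of no earlier axiomatization of $\LDL$.}

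In this paper we close the gap. For every finite set of actions with epistemic preconditions, which is the setting of their theorem, we give a sound and strongly complete axiomatization of $\LDL$ itself (Theorem~\ref{thm:dl}). We also give a sound and complete finitary axiomatization of $\LDL$ with common knowledge, again without extra atoms (Theorem~\ref{thm:dlc}).

The system for $\LDL^{+}$ has finitely many axiom schemes, whereas ours has infinitely many. We show that this cannot be avoided as long as the rules are modus ponens and necessitation. Finitely many schemes do suffice for $\LDL$ when the preconditions are Boolean, as they are in the numbered examples of \cite{NB17}, and also when there is a single agent or a single action (Theorem~\ref{thm:finite}). These three conditions are sharp: there are two actions, with preconditions of modal depth one involving two agents, for which no finite set of schemes is sound and complete (Theorem~\ref{thm:nonfinite}). Finally, for two actions with arbitrary epistemic preconditions and at least two agents, no algorithm decides whether such a finite set exists (Theorem~\ref{thm:undec}).

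State-dependent observation also appears in attention-based announcements \cite{BvDHLPS16} and edge-conditioned action models \cite{Bol18}. There, as in $\LDL^{+}$, the conditions governing observation can be stated in the language. Completeness proofs that do not eliminate updates were developed by Wang and Cao \cite{WC13} and Wang and Aucher \cite{WA13}, and applied to games by Li and Wang \cite{LW15}. From this work we take the idea of treating updates as ordinary modalities, both on maximal consistent sets and in nonstandard models. In those logics the relations on actions are given in advance, whereas we must find them. Our rule for common knowledge adapts the Action Rule of Baltag, Moss and Solecki \cite{BMS98,BMS23}. The use of repeated deletion of states to encode tilings goes back to Miller and Moss \cite{MM05}. Dynamic topological logic offers a precedent for the overall picture: it was axiomatized in an enriched language, and Fern\'andez-Duque \cite{FD14} then showed that it has no finite axiomatization in the original one.

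Section~\ref{sec:models} reviews dynamic models and illustrates the obstacles by examples. Section~\ref{sec:axioms} introduces our axioms, and Section~\ref{sec:complete} proves the two completeness theorems. Section~\ref{sec:finite} treats finite axiomatizability.

\section{Dynamic Models} \label{sec:models}

We first recall the framework of \cite{NB17}. Let \textsc{prop} be a countably infinite set of atoms and $G$ a finite nonempty set of agents. The language $\LDL$ is given by
$$\phi ::= p \mid \neg\phi \mid \phi\wedge\psi \mid K_j\phi \mid [\sigma]\phi,$$
where $p\in\textsc{prop}$, $j\in G$, and $\sigma$ ranges over a set $\Sigma$ of actions. The fragment without update modalities is $\LEL$, and $\hat K_j$ abbreviates $\neg K_j\neg$. A \defin{signature} consists of a finite nonempty set $\Sigma$ and a precondition $\pre_\sigma\in\LEL$ for each $\sigma\in\Sigma$. We write $\Eq$ for the finite set of equivalence relations on $\Sigma$.

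An \defin{epistemic model} consists of a set $W$ of states, equivalence relations $\sim_j$ on $W$, and a valuation $V$. We allow $W$ to be empty, which does not affect validity. A \defin{dynamic model} has in addition functions $f_j:W\to\Eq$ such that $w\sim_j v$ implies $f_j(w)=f_j(v)$.\footnote{Thus conditions (C1) and (C2) of \cite{NB17} are part of the definition.} The \defin{update} $M^{+}$ of a dynamic model $M$ is the dynamic model given by
$$
\begin{array}{rcl}
W^{+} & = & \{(w,\sigma) : (M,w)\models\pre_\sigma\},\\
(w,\sigma)\sim_j^{+}(v,\tau) & \text{iff} & w\sim_j v \text{ and } (\sigma,\tau)\in f_j(w),\\
f_j^{+}(w,\sigma) & = & f_j(w),\\
(w,\sigma)\in V^{+}(p) & \text{iff} & w\in V(p).
\end{array}
$$
Atoms, Boolean connectives and $K_j$ have their usual meaning, and
$$(M,w)\models[\sigma]\phi \quad\text{iff}\quad (M,w)\models\pre_\sigma \text{ implies } (M^{+},(w,\sigma))\models\phi.$$

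We need some notation for repeated updates. For a string $s=\sigma_1\cdots\sigma_n$, possibly the empty string $\varepsilon$, let $[s]$ abbreviate $[\sigma_1]\cdots[\sigma_n]$ and let $\dia{s}$ abbreviate $\neg[s]\neg$. Call $s$ \defin{executable} at $w$ if $\dia{s}\top$ holds there. The states of the $n$-fold update $M^{(n)}$ can be written as pairs $(w,s)$ with $s\in\Sigma^n$ executable at $w$. For $E\in\Eq$, write $s\,E\,t$ if $s$ and $t$ have the same length and are $E$-related letter by letter. Then $(w,s)\sim_j(v,t)$ holds iff $w\sim_j v$ and $s\,E\,t$ for $E=f_j(w)$. Consequently the \defin{reduction law}
$$R_j^E(s,\phi) \;:=\; [s]K_j\phi \leftrightarrow \Big(\dia{s}\top\to\bigwedge_{t\,:\,s E t}K_j[t]\phi\Big)$$
is true at every state $w$ with $f_j(w)=E$.

A \defin{bisimulation} of dynamic models is a bisimulation of their epistemic parts that links only states with the same values of the $f_j$. If $Z$ is a bisimulation, then linking $(w,\sigma)$ to $(w',\sigma)$ whenever $w\,Z\,w'$ and $\sigma$ is executable at $w$ gives a bisimulation of the updates. By induction on formulas, bisimilar states therefore satisfy the same formulas of $\LDL$. In particular, truth at a state depends only on its connected component under the relations $\sim_j$.

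\subsection{Limitations of the language}

In $\LDL^{+}$ one can say which $E$ equals $f_j(w)$, and so which reduction law applies. In $\LDL$ one can only observe the effects of $f_j(w)$, and there may be none.

\begin{example}
As in \cite{NB17}, Carl announces in French whether $p$ holds. There are two actions $\sigma_p$ and $\sigma_{\neg p}$, with preconditions $p$ and $\neg p$, and Bob tells them apart exactly when he speaks French. If Bob is uncertain about $p$, then he speaks French iff $\hat K_b\dia{\sigma_p}K_b p$ holds. But if he already knows $p$, then changing $f_b$ on his information cell leaves the epistemic part of every $M^{(n)}$ as it was, so no formula of $\LDL$ detects the change. \qed
\end{example}

When effects are visible at two different times, they must agree.

\begin{example} \label{exa:delta}
Suppose that $\alpha$ and $\beta$ are distinct actions and that all other actions have precondition $\bot$. Consider the following statements about Anne:
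$$\mathit{apart} := \dia{\beta}K_a p\wedge\hat K_a\dia{\alpha}\neg p,
\qquad
\mathit{alike} := K_a[\beta]\neg p\wedge\hat K_a\dia{\beta}\hat K_a p.$$
If $\mathit{apart}$ holds at $w$, then $(\alpha,\beta)\notin f_a(w)$, since otherwise $(w,\beta)$ would be $a$-related to a $\neg p$-state $(v,\alpha)$. If $\mathit{alike}$ holds at $w$, then there are $v,v'\sim_a w$ and an action $\sigma$ such that $(v,\beta)\sim_a(v',\sigma)$ and $p$ holds at $v'$. The first conjunct excludes $\sigma=\beta$, so $\sigma=\alpha$ and $(\alpha,\beta)\in f_a(w)$. Updates preserve $f_a$, and hence
$$\delta_n := \mathit{apart}\to[\alpha^n]\neg\mathit{alike}$$
is valid for every $n$. \qed
\end{example}

A proof of $\delta_n$ in $\LDL^{+}$ can carry the formula $\neg\xi_{a,\alpha,\beta}$ through the $n$ updates one at a time. In $\LDL$ there need not be any formula to carry, so our axioms will compare different times directly.

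Like \cite{NB17}, we assume throughout that $\Sigma$ is finite. The next example shows that this assumption cannot simply be dropped.

\begin{example}
Let $\chi_i=p_i\wedge\bigwedge_{l<i}\neg p_l$, so that the $\chi_i$ are pairwise incompatible. Take an action $\sigma$ with precondition $\chi_0$. For all $i,k\geq1$, take also an action whose precondition is $\chi_i$ if the $i$th Turing machine halts within $k$ steps, and $\bot$ otherwise. If machine $i$ never halts, then no state of an updated model satisfies $\chi_i$, so $[\sigma]K_a\neg\chi_i$ is valid. If it halts, this formula fails in a model with a $\chi_0$-state and a $\chi_i$-state in which Anne distinguishes neither states nor actions. So the valid formulas are not recursively enumerable, although the preconditions are Boolean and computable. \qed
\end{example}

\section{Adjusted Axioms} \label{sec:axioms}

Fix a signature. A \defin{$(j,E)$-test} is a formula of the form
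$$K_j[s]R_j^E(\sigma,\phi),$$
where $s\in\Sigma^{*}$ and $\sigma\in\Sigma$. Its \defin{delay} is the length $|s|$. If $f_j(w)=E$, then $f_j(v,s)=E$ whenever $v\sim_j w$ and $s$ is executable at $v$. Therefore
\begin{equation} \label{eq:tests}
\text{every $(j,f_j(w))$-test is true at $w$.}
\end{equation}
Our main axiom says that the relations in $\Eq$ cannot all fail a test. The system $\DL$ consists of:
\begin{enumerate}
\item Propositional tautologies
\item The $\mathsf{S5}$ schemes for each $K_j$
\item $[\sigma](\phi\to\psi)\to([\sigma]\phi\to[\sigma]\psi)$
\item $[\sigma]p\leftrightarrow(\pre_\sigma\to p)$, for $p\in\textsc{prop}$
\item $[\sigma]\neg\phi\leftrightarrow(\pre_\sigma\to\neg[\sigma]\phi)$
\item Uniformity: for each $j\in G$, and each choice of $s_E$, $\sigma_E$ and $\phi_E$ for the various $E\in\Eq$,
$$\bigvee_{E\in\Eq}K_j[s_E]R_j^E(\sigma_E,\phi_E)$$
\item Modus ponens, and necessitation for each $K_j$ and each $[\sigma]$.
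\end{enumerate}
Everything except Uniformity is taken from \cite{NB17}. Let $\DL_n$ be the system in which Uniformity is restricted to tests of delay at most $n$.

For the rest of this section we work in any system containing the schemes and rules of $\DL_0$, possibly in a larger language. The letters $\Gamma,\Delta$ range over its maximal consistent sets. Write $\Gamma\approx_j\Delta$ if the two sets contain the same formulas of the form $K_j\phi$. As usual for $\mathsf{S5}$ (see \cite{FHMV}), $K_j\phi\in\Gamma$ iff $\phi\in\Delta$ for all $\Delta\approx_j\Gamma$.

Call $s$ \defin{executable} at $\Gamma$ if $\dia{s}\top\in\Gamma$, and put $\Gamma_s=\{\phi:[s]\phi\in\Gamma\}$. If $s$ is not executable, then $\Gamma$ contains every formula $[s]\phi$. Axiom~5 with $\phi=\top$ shows that $\sigma$ is executable at $\Gamma$ iff $\pre_\sigma\in\Gamma$. In that case $\Gamma_\sigma$ contains all theorems, is closed under modus ponens by Axiom~3, and contains exactly one of $\phi$ and $\neg\phi$ by Axiom~5. It is thus maximal consistent, and by Axiom~4 it contains the same atoms as $\Gamma$. By induction the same holds of $\Gamma_s$ for every executable $s$. Moreover, $st$ is executable at $\Gamma$ iff $s$ is executable at $\Gamma$ and $t$ is executable at $\Gamma_s$, and then $\Gamma_{st}=(\Gamma_s)_t$.

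With an agent $j$ understood, say that $E$ \defin{fits} $\Gamma$ if $R_j^E(\sigma,\phi)\in\Gamma$ for all $\sigma\in\Sigma$ and all $\phi$. This means that for every $\sigma$ executable at $\Gamma$ and every $\phi$,
$$[\sigma]K_j\phi\in\Gamma \quad\text{iff}\quad K_j[\tau]\phi\in\Gamma \text{ for all $\tau$ with } \sigma\,E\,\tau.$$

\begin{lemma} \label{lem:select}
Let $\Gamma$ and $j$ be given.
\begin{enumerate}
\item[(a)] $\Gamma$ contains all $(j,E)$-tests of delay at most $n$ iff $E$ fits $\Delta_s$ whenever $\Delta\approx_j\Gamma$, $|s|\leq n$, and $s$ is executable at $\Delta$.
\item[(b)] If the system contains $\DL_n$, then for some $E$ the set $\Gamma$ contains all $(j,E)$-tests of delay at most $n$. In particular, some $E$ fits $\Gamma$.
\item[(c)] If the system contains $\DL$, then for some $E$ the set $\Gamma$ contains all $(j,E)$-tests.
\end{enumerate}
\end{lemma}

\begin{proof}
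For (a), note that $K_j[s]\psi\in\Gamma$ iff $\psi\in\Delta_s$ for every $\Delta\approx_j\Gamma$ at which $s$ is executable. If (b) or (c) failed, we could choose for each $E$ a test of the relevant kind that is not in $\Gamma$. The disjunction of these finitely many tests would be an axiom outside $\Gamma$.
\end{proof}

\begin{lemma} \label{lem:strings}
If $\Gamma$ contains all $(j,E)$-tests, then it contains $R_j^E(s,\phi)$ for all $s\in\Sigma^{*}$ and all $\phi$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:select}(a), $E$ fits $\Gamma_t$ for every executable $t$. We show by induction on $|s|$ that every $\Gamma$ with this last property contains $R_j^E(s,\phi)$. The case $s=\varepsilon$ is a tautology. Let $s=\sigma s'$. If $s$ is not executable, both sides of the reduction law belong to $\Gamma$. Otherwise the inductive hypothesis applies to $\Gamma_\sigma$, and
$$
\begin{array}{rcl}
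[\sigma s']K_j\phi\in\Gamma
& \text{iff} & [s']K_j\phi\in\Gamma_\sigma\\
& \text{iff} & K_j[t']\phi\in\Gamma_\sigma \text{ whenever } s'\,E\,t'\\
& \text{iff} & K_j[\tau][t']\phi\in\Gamma \text{ whenever } \sigma\,E\,\tau \text{ and } s'\,E\,t'.
\end{array}
$$
The last step uses that $E$ fits $\Gamma$.
\end{proof}

\section{Axiomatization} \label{sec:complete}

A maximal consistent set may pass the tests for several relations $E$. Our canonical model contains a copy of the set for each such choice. Keeping all the copies will matter when we come to common knowledge.

\subsection{Soundness and completeness of $\DL$} \label{sec:dl}

We describe the model in a form that serves both languages. Call a set $T$ of pairs $(s,\psi)$, each consisting of a string and a formula, \defin{closed} if for every $(s,\psi)\in T$:
\begin{itemize}
\item $(t,\psi)\in T$ whenever $|t|=|s|$;
\item $(t,\pre_\sigma)\in T$ whenever $|t|<|s|$ and $\sigma\in\Sigma$;
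\item if $\psi=[\sigma]\chi$ then $(s\sigma,\chi)\in T$, and otherwise $(s,\chi)\in T$ for each immediate subformula $\chi$ of $\psi$.
\end{itemize}
Work in a system containing $\DL$. Suppose we are given a closed set $T$ and, for each $j$ and $E$, a set $\Lambda_j^E$ of $(j,E)$-tests such that
\begin{equation} \label{eq:enough}
\Lambda_j^E\subseteq\Gamma \quad\text{implies}\quad R_j^E(s,\psi)\in\Gamma \text{ for all } (s,\psi)\in T.
\end{equation}
The dynamic model $M^c$ is defined as follows:
\begin{itemize}
\item a state is a tuple $x=(\Gamma^x,(E_j^x)_{j\in G})$, where $\Gamma^x$ is maximal consistent and $\Lambda_j^{E_j^x}\subseteq\Gamma^x$ for all $j$;
\item $x\sim_j y$ iff $E_j^x=E_j^y$ and $\Gamma^x,\Gamma^y$ agree on all formulas $K_j[s]\psi$ with $(s,\psi)\in T$;
\item $f_j(x)=E_j^x$;
\item $x\in V(p)$ iff $p\in\Gamma^x$.
\end{itemize}
By Lemma~\ref{lem:select}(c), every maximal consistent set is $\Gamma^x$ for some $x$, and the relations $E_j^x$ can be chosen independently for the different agents. Since $(j,E)$-tests begin with $K_j$, it follows that
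\begin{equation} \label{eq:lift}
\text{if $\Gamma^x\approx_j\Delta$, then there is a state $y\sim_j x$ with $\Gamma^y=\Delta$.}
\end{equation}

\begin{lemma} \label{lem:truth}
In the model $M^c$ built from $\DL$, for all $(s,\psi)\in T$ and all states $x$,
$$x\models[s]\psi \quad\text{iff}\quad [s]\psi\in\Gamma^x.$$
\end{lemma}

\begin{proof}
Let $\mathit{dep}(\psi)$ be the nesting depth of update modalities in $\psi$. We use induction on $|s|+\mathit{dep}(\psi)$, with a subinduction on the length of $\psi$.

First, a string of length at most $|s|$ is executable at $x$ iff it is executable at $\Gamma^x$. Indeed, on either side $t\sigma$ is executable iff $t$ is executable and $[t]\pre_\sigma$ holds. For $|t|<|s|$ the inductive hypothesis applies to $(t,\pre_\sigma)$, because $\mathit{dep}(\pre_\sigma)=0$.

If $s$ is not executable at $x$, both sides of the lemma are therefore true. So assume that it is executable.
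\begin{itemize}
\item If $\psi$ is an atom, a negation or a conjunction, the claim follows from the inductive hypothesis and the fact that $(\Gamma^x)_s$ is a maximal consistent set with the same atoms as $\Gamma^x$.
\item If $\psi=[\sigma]\chi$, apply the inductive hypothesis to $(s\sigma,\chi)$.
\item If $\psi=K_j\chi$, put $E=E_j^x$. The law $R_j^E(s,\chi)$ is true at $x$, and it belongs to $\Gamma^x$ by \eqref{eq:enough}. So it suffices to show, for $|t|=|s|$, that $x\models K_j[t]\chi$ iff $K_j[t]\chi\in\Gamma^x$. Suppose $K_j[t]\chi\in\Gamma^x$ and $y\sim_j x$. Then $K_j[t]\chi\in\Gamma^y$, so $[t]\chi\in\Gamma^y$, and $y\models[t]\chi$ by the inductive hypothesis. Conversely, if $K_j[t]\chi\notin\Gamma^x$, then some $\Delta\approx_j\Gamma^x$ omits $[t]\chi$. By \eqref{eq:lift} and the inductive hypothesis, $[t]\chi$ fails at some $y\sim_j x$. \qedhere
\end{itemize}
\end{proof}

\begin{theorem} \label{thm:dl}
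For every signature (with $\Sigma$ finite and preconditions in $\LEL$), $\DL$ is a sound and strongly complete axiomatization of $\LDL$ with respect to dynamic models.
\end{theorem}

\begin{proof}
Uniformity is valid by \eqref{eq:tests}. Necessitation for $[\sigma]$ preserves validity because $M^{+}$ is a dynamic model, and the other axioms and rules are immediate. For completeness, let $T$ be the set of all pairs and $\Lambda_j^E$ the set of all $(j,E)$-tests. Then \eqref{eq:enough} holds by Lemma~\ref{lem:strings}. Every consistent set is included in some $\Gamma^x$, and it is true at $x$ by Lemma~\ref{lem:truth} with $s=\varepsilon$.
\end{proof}

\subsection{Soundness and completeness with common knowledge}

Let $\LDLC$ extend $\LDL$ with an operator $C_B$ for every $B\subseteq G$ with at least two members.\footnote{Common knowledge in the group $\{j\}$ is already expressed by $K_j$.} The formula $C_B\phi$ is true at $w$ if $\phi$ is true at every state reachable from $w$ by finitely many steps along the relations $\sim_j$ with $j\in B$. The system $\DLC$ has the schemes and rules of $\DL$, now over $\LDLC$, together with:
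\begin{enumerate}
\item[8.] $C_B\phi\to\big(\phi\wedge\bigwedge_{j\in B}K_jC_B\phi\big)$
\item[9.] Let $n\geq0$, let $\lambda_t$ be a formula for each $t\in\Sigma^n$, and let $\theta_j^E$ be a finite conjunction of $(j,E)$-tests for each $j\in B$ and $E\in\Eq$. From the premises
\begin{enumerate}
\item[(a)] $\lambda_t\to[t]\phi$, for all $t\in\Sigma^n$, and
\item[(b)] $(\lambda_t\wedge\dia{t}\top\wedge\theta_j^E)\to K_j\lambda_{t'}$, for all $j\in B$, $E\in\Eq$ and $t,t'\in\Sigma^n$ with $t\,E\,t'$,
\end{enumerate}
infer $\lambda_s\to[s]C_B\phi$, for any $s\in\Sigma^n$.
\end{enumerate}
Each application of Rule~9 has finitely many premises. The rule may look too weak, since (b) must be proved for every $E$ that passes the tests, whether or not it is the agent's actual relation. The point of the next proof is that in $M^c$ two agents suffice to move from any one choice of relations to any other.

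\begin{theorem} \label{thm:dlc}
For every signature (with $\Sigma$ finite and preconditions in $\LEL$), a formula of $\LDLC$ is provable in $\DLC$ iff it is valid in all dynamic models.
\end{theorem}

\begin{proof}
For soundness only Rule~9 needs attention. Suppose its premises are valid, and consider the set of states $(w,t)$ of $M^{(n)}$ such that $(M,w)\models\lambda_t$. By (a), all its members satisfy $\phi$. By \eqref{eq:tests} and (b), with $E=f_j(w)$, it is closed under $\sim_j$ for each $j\in B$. So all its members satisfy $C_B\phi$, which is the conclusion.

For completeness, let $\phi_0$ be consistent and let $T$ be the least closed set containing $(\varepsilon,\phi_0)$. For each $(s,\psi)\in T$, the formula $\psi$ is a subformula of $\phi_0$ or of a precondition, and $|s|+\mathit{dep}(\psi)\leq\mathit{dep}(\phi_0)$. Hence $T$ is finite. By Lemma~\ref{lem:strings}, the negation of $R_j^E(s,\psi)$ is inconsistent with the set of all $(j,E)$-tests, and hence with finitely many of them. We can therefore choose \emph{finite} sets $\Lambda_j^E$ satisfying \eqref{eq:enough}. Let $\theta_j^E=\bigwedge\Lambda_j^E$, and build $M^c$ from $\DLC$.

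It remains to add the case $\psi=C_B\chi$ to the induction in Lemma~\ref{lem:truth}. Let $n=|s|$. As in that proof, executability at a state $y$ and at $\Gamma^y$ agree for strings of length $n$, and we may assume that $s$ is executable at $x$.

($\Leftarrow$) Suppose $[s]C_B\chi\in\Gamma^x$. Let $X$ be the set of states $(y,t)$ of $(M^c)^{(n)}$ with $[t]C_B\chi\in\Gamma^y$, so that $(x,s)\in X$. By Axiom~8 and the inductive hypothesis, $\chi$ is true throughout $X$. Let $(y,t)\in X$ and $(y,t)\sim_j(z,t')$ with $j\in B$. Axiom~8 gives $[t]K_jC_B\chi\in\Gamma^y$, and \eqref{eq:enough} then gives $K_j[t']C_B\chi\in\Gamma^y$. This formula also belongs to $\Gamma^z$, so $(z,t')\in X$. Thus $X$ is closed under the relations of $B$, and $x\models[s]C_B\chi$.

($\Rightarrow$) Let $\Psi$ be the finite set consisting of the members of all the $\Lambda_j^E$, the formulas $K_j[t]\psi'$ with $j\in G$ and $(t,\psi')\in T$, and the formulas $\dia{t}\top$ with $t\in\Sigma^n$. We claim that if $\Gamma^y$ and $\Gamma^{y'}$ agree on $\Psi$, then $y$ and $y'$ agree on the truth of $[t]C_B\chi$ for each $t\in\Sigma^n$.

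To see this, pick distinct $a,b\in B$ and let $z$ be obtained from $y'$ by replacing $E_a^{y'}$ with $E_a^y$. Agreement on $\Psi$ ensures that $z$ is a state and that $y\sim_a z\sim_b y'$. It also ensures that $t$ is executable at all three states or at none. In the first case $(y,t)\sim_a(z,t)\sim_b(y',t)$, so $C_B\chi$ has the same truth value at both ends. In the second case $[t]C_B\chi$ is true at both $y$ and $y'$. This proves the claim.

By the claim, for each $t\in\Sigma^n$ there is a Boolean combination $\lambda_t$ of members of $\Psi$ such that, for every state $y$,
$$\lambda_t\in\Gamma^y \quad\text{iff}\quad y\models[t]C_B\chi.$$
We check that the premises of Rule~9, with $\phi=\chi$, lie in every maximal consistent set $\Gamma$ and so are provable. For (a), suppose $\lambda_t\in\Gamma$ and choose $y$ with $\Gamma^y=\Gamma$. Then $y\models[t]\chi$, so $[t]\chi\in\Gamma$ by the inductive hypothesis.

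For (b), suppose that $\Gamma$ contains $\lambda_t$, $\dia{t}\top$ and $\theta_j^E$, and let $t\,E\,t'$. We can choose $y$ with $\Gamma^y=\Gamma$ and $E_j^y=E$. Then $(y,t)$ exists and satisfies $C_B\chi$. Given $\Delta\approx_j\Gamma$, use \eqref{eq:lift} to find $z\sim_j y$ with $\Gamma^z=\Delta$. If $t'$ is executable at $z$, then $(z,t')\sim_j(y,t)$, so $(z,t')$ satisfies $C_B\chi$. In any case $z\models[t']C_B\chi$, that is, $\lambda_{t'}\in\Delta$. Hence $K_j\lambda_{t'}\in\Gamma$.

Rule~9 now proves $\lambda_s\to[s]C_B\chi$. If $x\models[s]C_B\chi$, then $\lambda_s\in\Gamma^x$, and so $[s]C_B\chi\in\Gamma^x$. This completes the induction, and $\phi_0$ is true at any state $x$ with $\phi_0\in\Gamma^x$.
\end{proof}

\section{Finite Axiomatizability} \label{sec:finite}

We return to $\LDL$. A \defin{scheme} is an expression built like a formula, except that it may also contain variables for formulas and variables for atoms. Its instances are obtained by uniformly replacing these variables by formulas and atoms, respectively. Its \defin{depth} is its nesting depth of update modalities, with variables counted as having depth~$0$. The instances themselves may have any depth.

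A set of schemes \defin{axiomatizes} a signature if the formulas derivable from its instances by modus ponens and the necessitation rules are exactly the valid formulas of $\LDL$. The signature is \defin{finitely axiomatizable} if some finite set of schemes does so. Each $\DL_n$ is given by finitely many schemes, once Axiom~1 is replaced by a finite basis. So is the system of \cite{NB17} for $\LDL^{+}$, for every signature.

\subsection{When finitely many schemes suffice}

Our positive results all use the following criterion.

\begin{lemma} \label{lem:criterion}
Let $\mathsf{S}$ be obtained by adding valid schemes to $\DL_0$. Suppose that for each maximal $\mathsf{S}$-consistent set $\Gamma$ and each agent $j$, a single $E$ fits $\Delta_s$ for all $\Delta\approx_j\Gamma$ and all $s$ executable at $\Delta$. Then $\mathsf{S}$ is sound and strongly complete.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:select}(a), every instance of Uniformity lies in every maximal $\mathsf{S}$-consistent set. So $\mathsf{S}$ proves all theorems of $\DL$, and Theorem~\ref{thm:dl} applies.
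\end{proof}

\begin{theorem} \label{thm:finite}
A signature is finitely axiomatizable in each of the following cases:
\begin{enumerate}
\item[(a)] all preconditions are Boolean, in which case it suffices to add $[\sigma][\tau]\phi\leftrightarrow[\tau][\sigma]\phi$ to $\DL_1$;
\item[(b)] there is only one agent;
\item[(c)] there is only one action.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Updates preserve the truth of Boolean formulas, so $(w,\sigma\tau)\mapsto(w,\tau\sigma)$ is an automorphism of $M^{(2)}$. The commutation schemes are therefore valid.

Fix $j$. We claim that if $E$ fits $\Delta$ and $\rho$ is executable at $\Delta$, then $E$ fits $\Delta_\rho$. By Lemma~\ref{lem:select}(a,b) with $n=1$, some $F$ fits both $\Delta$ and $\Delta_\rho$. Let $\sigma$ be executable at $\Delta_\rho$. As its precondition is Boolean, it is also executable at $\Delta$. For each $X\in\{E,F\}$ and each $\phi$, the following are equivalent:
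$$
\begin{array}{ll}
K_j[\tau]\phi\in\Delta_\rho \text{ whenever } \sigma\,X\,\tau; & \\
K_j[\rho'][\tau]\phi\in\Delta \text{ whenever } \sigma\,X\,\tau \text{ and } \rho\,F\,\rho' & \quad(F \text{ fits } \Delta);\\
K_j[\tau][\rho']\phi\in\Delta \text{ whenever } \sigma\,X\,\tau \text{ and } \rho\,F\,\rho' & \quad(\text{commutation});\\
{[\sigma]}K_j[\rho']\phi\in\Delta \text{ whenever } \rho\,F\,\rho' & \quad(X \text{ fits } \Delta).
\end{array}
$$
The last condition does not mention $X$. For $X=F$, the first is equivalent to $[\sigma]K_j\phi\in\Delta_\rho$, since $F$ fits $\Delta_\rho$. So the same is true for $X=E$, which proves the claim. Given $\Gamma$, Lemma~\ref{lem:select} provides an $E$ that fits all $\Delta\approx_j\Gamma$. By the claim it fits all the sets $\Delta_s$, and Lemma~\ref{lem:criterion} applies.

(b) We omit the agent's name. Let $P$ be the finite set of atoms occurring in preconditions, let $m=2^{|P|}$, and let $\nu$ range over the $m$ conjunctions of literals that describe truth assignments to $P$. Add to $\DL_m$ the schemes
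\begin{equation} \label{eq:idle}
\Big(\pre_\sigma\wedge\bigwedge_\nu(\hat K\nu\to[\sigma]\hat K\nu)\Big)\to([\sigma]\phi\leftrightarrow\phi).
\end{equation}
To see that these are valid, suppose the antecedent holds at $w$, and let $v\sim w$ satisfy $\nu$. Then $\nu$ holds at some $(v',\tau)\sim(w,\sigma)$. The states $v$ and $v'$ lie in the same cell and agree on $P$. As there is only one agent, they satisfy the same preconditions. Hence $(v,\tau)$ exists, and $(v,\tau)\sim(w,\sigma)$. The projection from the cell of $(w,\sigma)$ to the cell of $w$ is thus onto, which makes it a bisimulation. The consequent follows.

For a maximal consistent set $\Delta$, put $S(\Delta)=\{\nu:\hat K\nu\in\Delta\}$. Let $\sigma$ be executable at $\Delta$. If $K\neg\nu\in\Delta$, then $K[\tau]\neg\nu\in\Delta$ for all $\tau$, because $\neg\nu\to[\tau]\neg\nu$ is a theorem. Since some relation fits $\Delta$, we get $K\neg\nu\in\Delta_\sigma$. Thus $S(\Delta_\sigma)\subseteq S(\Delta)$. If equality holds, then $\Delta_\sigma=\Delta$ by \eqref{eq:idle}. Along any executable string $s$, therefore, at most $m$ steps change the maximal consistent set. Deleting the other steps yields an executable $t$ with $|t|\leq m$ and $\Delta_t=\Delta_s$. So the relation given by Lemma~\ref{lem:select}(b) for $n=m$ meets the condition of Lemma~\ref{lem:criterion}.

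(c) Here $\Eq$ has one element. So $\DL_0$ proves each $R_j^E(\sigma,\phi)$, and Uniformity follows by necessitation.
\end{proof}

\subsection{When they do not}

From now on $G$ contains distinct agents $a$ and $b$, and $\Sigma$ contains distinct actions $\alpha$ and $\beta$. Any further actions have precondition $\bot$. Think of $\alpha$ as the tick of a clock and $\beta$ as its bell. Anne's ability to tell them apart has no effect while the bell is silent, so we look for models in which it rings twice with a long silence in between.

Given an epistemic model $M$, make it a dynamic model by letting every $f_j(w)$ be the identity relation, and let $M^k$ be the epistemic part of its $k$-fold update. Call $M$ an \defin{alarm of length $L\geq1$} if it has states $u\sim_a v$ such that:
\begin{description}
\item[(A1)] $M$ is finite and connected, and $\pre_\alpha$ fails at some state of $M$;
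\item[(A2)] $p$ is true at $u$ and false at $v$, and $\alpha^{L+1}$ is executable at both;
\item[(A3)] among the states of $M^0,\ldots,M^L$, the formula $\pre_\beta$ holds exactly at $u\in M^0$ and $(v,\alpha^L)\in M^L$.
\end{description}

\begin{proposition} \label{pro:alarm}
If a signature has alarms of arbitrarily large length, then it is not axiomatized by any set of schemes of bounded depth. In particular, it is not finitely axiomatizable.
\end{proposition}

\begin{proof}
Consider a set of schemes of depth at most $n$, all of whose instances are valid, and take an alarm $M$ of length $L>n$. We show that the valid formula $\delta_L$ of Example~\ref{exa:delta} is not derivable.

We use two Kripke models. Each is a disjoint union of epistemic models, called its layers, and in each $[\sigma]$ is the ordinary box for the partial function $x\mapsto(x,\sigma)$. The model $\mathcal I$ has layers $M^0,M^1,M^2,\ldots$. Every valid formula is true throughout $\mathcal I$. For the second model, let $N$ be the dynamic model with epistemic part $M^1$ in which every $f_j$ has the constant value $\Sigma\times\Sigma$. The model $\mathcal H$ has layer $0$ equal to $M$ and layer $k+1$ equal to the epistemic part of $N^{(k)}$. So in $\mathcal H$ the agents distinguish all actions at the first update, and none afterwards.

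By (A3), no action other than $\alpha$ is executable anywhere in $M^1,\ldots,M^{L-1}$. The epistemic part of the update of such a layer does not depend on the $f_j$. Hence $\mathcal H$ and $\mathcal I$ coincide on layers $0,\ldots,L$.

\emph{Step 1: $\delta_L$ is false at $u$ in $\mathcal H$.} The state $(u,\beta)$ is isolated in $M^1$, and $(v,\alpha)$ exists, so $\mathit{apart}$ holds at $u$. In layer $L$ we have $(u,\alpha^L)\sim_a(v,\alpha^L)$, and $\beta$ is executable only at the latter state, where $p$ is false. In layer $L+1$ we have $(v,\alpha^L\beta)\sim_a(u,\alpha^{L+1})$, and $p$ is true at the latter. So $\mathit{alike}$ holds at $(u,\alpha^L)$.

\emph{Step 2: every instance of the given schemes is true throughout $\mathcal H$.} In the positive layers this is clear, since truth there is truth in the dynamic models $N^{(k)}$. For layer $0$, write the instance as $\zeta(\phi_1,\ldots,\phi_l)$, where $\zeta$ is one of the schemes with its atom variables already replaced. For each state $w$ of $M$, choose a different atom $o_w$ occurring neither in the instance nor in any precondition. We may assume that $o_w$ is true in $M$ exactly at $w$, since this affects neither the states and relations of the two models nor the truth of the instance.

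Let $Y$ be the finite set of states in layers $0,\ldots,n$. We claim that if $y,y'\in Y$ satisfy the same formulas of $\LEL$, then they satisfy the same formulas of $\LDL$ in $\mathcal H$. A connected component of $M^k$ consists of states $(w,s)$ sharing the same $s$. The projection $(w,s)\mapsto w$ is an isomorphism from this component onto the restriction of $M$ to some set of states, which we call its support. The formulas $\hat K_{j_1}\cdots\hat K_{j_i}o_w$, for $i\geq0$, show that $y$ and $y'$ project to the same state and that their components have the same support. So there is an isomorphism between the components taking $y$ to $y'$.

By (A1) and (A3), $M$ is connected and no action is executable at all of its states. Thus the support is the whole of $M$ in layer $0$, and a proper subset in every other layer. It follows that either $y=y'$, or both lie in positive layers. In the second case all the $f_j$ have the value $\Sigma\times\Sigma$ on both components, so the isomorphism is a bisimulation of dynamic models. This proves the claim.

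Since $Y$ is finite, the claim yields formulas $\psi_1,\ldots,\psi_l\in\LEL$ such that $\psi_i$ and $\phi_i$ hold at the same states of $Y$ in $\mathcal H$. Having no update modalities, $\psi_i$ holds at these same states of $Y$ in $\mathcal I$. By induction on subexpressions $\eta$ of $\zeta$, we obtain
$$(\mathcal H,y)\models\eta(\phi_1,\ldots,\phi_l) \quad\text{iff}\quad (\mathcal I,y)\models\eta(\psi_1,\ldots,\psi_l)$$
whenever $y$ lies in a layer $k$ with $k+\mathit{dep}(\eta)\leq n$. Now $\zeta(\psi_1,\ldots,\psi_l)$ is an instance of the same scheme, so it is valid and true throughout $\mathcal I$. Hence $\zeta(\phi_1,\ldots,\phi_l)$ is true throughout layer $0$ of $\mathcal H$.

Truth throughout $\mathcal H$ is preserved by modus ponens and necessitation. By the two steps, $\delta_L$ is not derivable.
\end{proof}

To build alarms we use the familiar encoding of trees by two alternating equivalence relations. In an epistemic model, call $w'$ a \defin{successor} of $w$ if they disagree on $p$ and either $p$ is true at $w$ and $w\sim_a w'$, or $p$ is false at $w$ and $w\sim_b w'$. The formula
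$$\Diamond\phi := \big(p\wedge\hat K_a(\neg p\wedge\phi)\big)\vee\big(\neg p\wedge\hat K_b(p\wedge\phi)\big)$$
says that $\phi$ holds at some successor.

A finite rooted tree becomes a connected epistemic model as follows. Make $p$ true exactly at the nodes of even depth. Each node of even depth forms an $a$-cell with its children, and each node of odd depth forms a $b$-cell with its children. All remaining cells, including those of other agents, are singletons. The successors of a node are then exactly its children. If nodes are deleted, the successors of a surviving node are its surviving children.

\begin{theorem} \label{thm:nonfinite}
Whenever $|G|\geq2$ and $|\Sigma|\geq2$, there is a choice of preconditions of modal depth at most one for which no set of schemes of bounded depth, and hence no finite set of schemes, axiomatizes $\LDL$ with modus ponens and necessitation.
\end{theorem}

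\begin{proof}
Let $r$ be a second atom, and set
$$\pre_\alpha := r\vee\Diamond\top, \qquad \pre_\beta := r\wedge(p\leftrightarrow\Diamond\neg r).$$
Given $L\geq1$, take the tree whose root $u$ has two children $v$ and $z$, with a path of $L$ further nodes hanging from $v$. Make $r$ true at $u$ and $v$ only. Each execution of $\alpha$ deletes the leaves that do not satisfy $r$, so (A1) and (A2) hold.

Initially both $u$ and $v$ satisfy $\Diamond\neg r$, so $\pre_\beta$ holds only at $u$. By induction on $k$, for $1\leq k\leq L$, the model $M^k$ has two parts. One is the isolated state $(u,\beta\alpha^{k-1})$, where $\pre_\beta$ fails. The other is a copy of $u$, $v$ and the first $L-k$ nodes of the path. There $\pre_\beta$ fails at $u$, since $z$ is gone, and it holds at $v$ iff $k=L$. This gives (A3), and Proposition~\ref{pro:alarm} applies.
\end{proof}

\subsection{Undecidability}

A \defin{tile system} is a finite set $D$ with two relations $\mathit{Hor},\mathit{Ver}\subseteq D\times D$. A tiling of a set $Q\subseteq\mathbb N^2$ is a map $\pi:Q\to D$ such that $(\pi(i,k),\pi(i+1,k))\in\mathit{Hor}$ and $(\pi(i,k),\pi(i,k+1))\in\mathit{Ver}$ whenever the arguments lie in $Q$. By K\"onig's lemma, $\mathbb N^2$ has a tiling iff every finite square has one. By Berger's theorem \cite{Ber66}, it is undecidable whether a given tile system has this property.

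We shall build a clock that can run arbitrarily long only if there is a tiling. The horizontal direction of the grid will be a path of states, and the vertical direction will be time.

\begin{theorem} \label{thm:undec}
Fix $G$ with $|G|\geq2$, and let $\Sigma=\{\alpha,\beta\}$. It is undecidable, given $\pre_\alpha,\pre_\beta\in\LEL$, whether finitely many schemes axiomatize $\LDL$ with modus ponens and necessitation.
\end{theorem}

\begin{proof}
Given a tile system, take atoms $r$, $q$ and $q_d$ $(d\in D)$ in addition to $p$. Put $g:=\neg r\wedge q$ and $h:=\neg r\wedge\neg q$. The $g$-states will carry tiles, and the $h$-states will form timers. Define
\begin{align*}
\now_d &:= \Diamond(h\wedge q_d\wedge\neg\Diamond h),\\
\nxt_d &:= \Diamond\big(h\wedge q_d\wedge\Diamond h\wedge\neg\Diamond(h\wedge\Diamond h)\big),\\
\gamma &:= \Diamond g\wedge\bigvee_{d\in D}\now_d
\wedge\bigwedge_{(d,e)\notin\mathit{Hor}}\neg\big(\now_d\wedge\Diamond(g\wedge\now_e)\big)
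\wedge\bigwedge_{(d,e)\notin\mathit{Ver}}\neg(\now_d\wedge\nxt_e),\\
\pre_\alpha &:= r\vee(h\wedge\Diamond h)\vee(g\wedge\gamma),\\
\pre_\beta &:= r\wedge\Diamond(g\wedge\neg\gamma).
\end{align*}
We show that $\mathbb N^2$ has a tiling iff this signature is \emph{not} finitely axiomatizable.

($\Rightarrow$) Let $\pi$ be a tiling and $L\geq1$. Build a tree as follows.
\begin{itemize}
\item The root $u$ has children $v$ and $z$. The atom $r$ holds at $u$ and $v$ only, and $z$ is a leaf satisfying $g$.
\item From $v$ hangs a path $w_0,\ldots,w_L$ of $g$-states.
\item For all $i,k\in\{0,\ldots,L\}$, a path of $k+1$ many $h$-states hangs from $w_i$. Its top node satisfies $q_{\pi(i,k)}$ and no other $q_d$.
\end{itemize}
Conditions (A1) and (A2) hold, since $\pre_\alpha$ fails at $z$ and always holds at $u$ and $v$.

Each execution of $\alpha$ removes the last node of every remaining $h$-path. So if $w_i$ survives $k\leq L$ executions, it then satisfies $\now_d$ exactly for $d=\pi(i,k)$, and it satisfies $\nxt_e$ only if $e=\pi(i,k+1)$. As $\pi$ is a tiling, $w_i$ then satisfies $\gamma$ iff it still has a $g$-child. By induction on $k\leq L$, the $w_i$ that survive $k$ executions are $w_0,\ldots,w_{L-k}$, and among them $\gamma$ fails only at $w_{L-k}$. Hence $\pre_\beta$ holds at $(v,\alpha^k)$ iff $k=L$. It holds at $(u,\alpha^k)$ iff $z$ is still present, that is, iff $k=0$. It fails at the isolated states $(u,\beta\alpha^{k-1})$ and at all $\neg r$-states. So (A3) holds, and Proposition~\ref{pro:alarm} applies.

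($\Leftarrow$) Suppose that $\mathbb N^2$ has no tiling, and choose $m\geq1$ such that $\{0,\ldots,m-1\}^2$ has none. We first show that, for every dynamic model $M$, there are no $g$-states in $M^{(2m)}$.

Let $X_k$ be the set of $\neg r$-states of $M$ at which $\alpha^k$ is executable. Since $\beta$ requires $r$, the $\neg r$-states of $M^{(k)}$ are exactly the $(w,\alpha^k)$ with $w\in X_k$. Whatever the $f_j$ may be, reflexivity of their values ensures that the successor relation among these states is the one inherited from $M$. Write $w\models_k\phi$ if $\phi$ holds at $(w,\alpha^k)$. An $h$-state $w\in X_k$ belongs to $X_{k+1}$ iff $w\models_k\Diamond h$. Comparing the definitions of $\now_d$ and $\nxt_d$, we obtain
\begin{equation} \label{eq:next}
w\models_k\nxt_d \quad\text{iff}\quad w\models_{k+1}\now_d, \qquad\text{for all } w\in X_{k+1}.
\end{equation}
A $g$-state $w\in X_{k+1}$ satisfies $w\models_k\gamma$, and so has a $g$-successor in $X_k$.

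Suppose there were a $g$-state $w_0\in X_{2m}$. We could then choose $g$-states $w_i\in X_{2m-i}$ for $0<i<m$, each a successor of the previous one. For $i,k<m$ we have $w_i\in X_{k+1}$, so $w_i\models_k\gamma$, and we can choose $\pi(i,k)$ with $w_i\models_k\now_{\pi(i,k)}$. The third conjunct of $\gamma$ gives the horizontal constraints on $\pi$. The fourth, together with \eqref{eq:next}, gives the vertical ones. So $\pi$ tiles the square, a contradiction.

It follows that the finitely many formulas
\begin{equation} \label{eq:silent}
[s]K_j\neg\pre_\beta \qquad (s\in\Sigma^{2m},\ j\in G)
\end{equation}
are valid. Add them to $\DL_{2m}$. Given $\Gamma$ and $j$, Lemma~\ref{lem:select} yields an $E$ that fits $\Delta_s$ for all $\Delta\approx_j\Gamma$ and all executable $s$ with $|s|\leq2m$. Now let $s$ be a longer string executable at $\Delta$. Applying \eqref{eq:silent} to its last $2m$ letters gives $K_j\neg\pre_\beta\in\Delta_s$. So $\beta$ is not executable at $\Delta_s$, and $K_j[\beta]\phi\in\Delta_s$ for every $\phi$. The condition for a relation to fit $\Delta_s$ is therefore the same for both relations in $\Eq$. Some relation fits $\Delta_s$ by Lemma~\ref{lem:select}(b), so $E$ does. By Lemma~\ref{lem:criterion}, the signature is finitely axiomatizable.
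\end{proof}

\begin{thebibliography}{99}

\bibitem{BMS98} A.~Baltag, L.~S.~Moss and S.~Solecki (1998): The logic of public announcements, common knowledge, and private suspicions. In \emph{Proceedings of TARK 1998}, pp.~43--56.

\bibitem{BMS23} A.~Baltag, L.~S.~Moss and S.~Solecki (2023): Logics for epistemic actions: completeness, decidability, expressivity. \emph{Logics} 1(2), pp.~97--147. arXiv:2203.06744.

\bibitem{Ber66} R.~Berger (1966): The undecidability of the domino problem. \emph{Memoirs of the American Mathematical Society} 66.

\bibitem{BN21} A.~Bjorndahl and W.~Nalls (2021): Endogenizing epistemic actions. \emph{Studia Logica} 109.

\bibitem{Bol18} T.~Bolander (2018): Seeing is believing: formalising false-belief tasks in dynamic epistemic logic. In \emph{Jaakko Hintikka on Knowledge and Game-Theoretical Semantics}, Springer.

\bibitem{BvDHLPS16} T.~Bolander, H.~van Ditmarsch, A.~Herzig, E.~Lorini, P.~Pardo and F.~Schwarzentruber (2016): Announcements to attentive agents. \emph{Journal of Logic, Language and Information} 25(1), pp.~1--35.

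\bibitem{vDvdHK08} H.~van Ditmarsch, W.~van der Hoek and B.~Kooi (2008): \emph{Dynamic Epistemic Logic}. Springer.

\bibitem{FHMV} R.~Fagin, J.~Y.~Halpern, Y.~Moses and M.~Y.~Vardi (1995): \emph{Reasoning about Knowledge}. MIT Press.

\bibitem{FD14} D.~Fern\'andez-Duque (2014): Non-finite axiomatizability of dynamic topological logic. \emph{ACM Transactions on Computational Logic} 15(1). arXiv:1207.5140.

\bibitem{LW15} K.~Li and Y.~Wang (2015): From rules to runs: a dynamic epistemic take on imperfect information games. arXiv:1512.02078.

\bibitem{MM05} J.~S.~Miller and L.~S.~Moss (2005): The undecidability of iterated modal relativization. \emph{Studia Logica} 79(3), pp.~373--407.

\bibitem{NB17} W.~Nalls and A.~Bjorndahl (2017): Endogenizing epistemic actions. In \emph{Proceedings of TARK 2017}, EPTCS 251. arXiv:1707.08758.

\bibitem{WA13} Y.~Wang and G.~Aucher (2013): An alternative axiomatization of DEL and its applications. In \emph{Proceedings of IJCAI 2013}.

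\bibitem{WC13} Y.~Wang and Q.~Cao (2013): On axiomatizations of public announcement logic. \emph{Synthese} 190, pp.~103--134.

\end{thebibliography}

\end{document}
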